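\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\dfc}{\mathsf{def}}
\newcommand{\SMAE}{\mathsf{SMAE}}
\newcommand{\MAE}{\mathsf{MAE}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
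\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Maj}{Maj}

\title{The Price of Training Before Testing \\ in Learning with Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical domain adaptation bounds charge the learner for the optimum joint error $\lambda$, the optimum training error $\opt$, and the shift between the marginals. Recent work on shift multiaccuracy removes $\opt$ by training a multiaccurate predictor before looking at the test data. The remaining shift term, however, depends on that predictor. We ask how much this term must grow as $\opt$ is removed, and we determine the answer up to constants.

Let $\dfc$ be the least excess over $\lambda$ that a learner who knows both marginals can guarantee for all labelings. For every VC class closed under negation and every $\gamma\in(0,1]$, we learn from training data alone a predictor whose error on every test distribution is at most
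\[
\lambda+\gamma\cdot\opt+O(\gamma^{-3/2})\cdot\dfc+\eps .
\]
The algorithm is efficient given a proper agnostic learner for the training marginal. The exponent $3/2$ is optimal, even for halfspaces. The minimax excess error without test data is therefore $\Theta(\dfc+\opt^{3/5}\dfc^{2/5})$, and improving on it takes a number of test points linear in the dimension.

We derive two consequences. Testable learners that fix their hypothesis before testing can tolerate shifts of size $\Theta(\eps^{5/2})$, while general ones can tolerate $\Theta(\eps)$. Moreover, shifts are approximately reversible: exchanging the marginals raises $\dfc$ to at most $O(\dfc^{2/3})$, and this exponent is also optimal.
\end{abstract}

\section{Introduction}

A predictor is usually trained before the population on which it will be used is known. Much of the theory of distribution shift follows the same order. One fits a hypothesis to labeled training data, and then uses unlabeled test data to bound its error \cite{BBC10,MMR09,ZLLJ19} or to decide whether to use it \cite{KSV24,CKK24}.

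Stavropoulos \cite{Sta26} recently introduced \emph{shift multiaccuracy}, a benchmark that removes one of the three terms of the classical error bound. The benchmark involves the test marginal, but the algorithms of \cite{Sta26} still choose their hypothesis from training data alone. In this work we determine what this order of operations costs. We first recall the benchmark, and then state our question and results.

\paragraph{Shift Multiaccuracy}
Let $\F\subseteq\{\X\to\{\pm1\}\}$ be a concept class, and let $\bar P,\bar Q$ be labeled training and test distributions with marginals $P,Q$. Writing $\err$ for the classification error, set
\[
\opt=\inf_{f\in\F}\err_{\bar P}(f),\qquad
\lambda=\inf_{f\in\F}\bigl(\err_{\bar P}(f)+\err_{\bar Q}(f)\bigr).
\]
The shift multiaccuracy error and the discrepancy of a randomized hypothesis $h$ are
\begin{align*}
\SMAE_Q(h)&=\sup_{f\in\F}\Bigl(\Pr_{Q}[h\ne f]-\err_{\bar P}(f)\Bigr),\\
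\disc_h(P,Q)&=\sup_{f\in\F}\Bigl(\Pr_Q[h\ne f]-\Pr_P[h\ne f]\Bigr).
\end{align*}
The multiaccuracy error is $\MAE(h)=\SMAE_P(h)$. By \cite[Propositions 3.2 and A.1]{Sta26},
\begin{equation}\label{eq:source}
\sup_{\bar Q\text{ with marginal }Q}\bigl(\err_{\bar Q}(h)-\lambda\bigr)
=\SMAE_Q(h)\le \MAE(h)+\disc_h(P,Q).
\end{equation}
A concept of optimum training error has $\MAE\le\opt$, which recovers the classical bound. Multiaccuracy boosting \cite{TTV09,HKRR18} achieves $\MAE\le\eps$, which gives the bound $\lambda+\disc_h+\eps$ of \cite{Sta26}. The two bounds refer to different hypotheses, and the second hypothesis may have a much larger discrepancy.

\paragraph{The Price of Training First}
To compare the bounds we need a measure of shift that does not depend on $h$. The benchmark itself supplies one. Let $\dfc(P,Q)$ be the value of $\inf_h\SMAE_Q(h)$ for the worst labeling of $P$. We call it the \emph{deficiency}, after Le Cam \cite{LC64}. By \eqref{eq:source}, it is the least term depending only on $\F,P,Q$ that can be added to $\lambda$ in an error guarantee.

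With enough test data, error $\lambda+\dfc+\eps$ is attainable. Without test data, empirical risk minimization (ERM) gives $\lambda+\opt+2\dfc+\eps$. Multiaccuracy alone gives no bound in terms of $\dfc$, since it does not constrain $h$ outside the support of $P$. We therefore ask: \emph{can a predictor chosen without test data reduce the $\opt$ term, and how much must it then amplify the shift?}

\begin{theorem}[Informal; see Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:informal}
Let $\F$ be a VC class with $\F=-\F$. For every $\gamma\in(0,1]$, training data suffices to find one hypothesis $h$ such that, simultaneously for all $\bar Q$,
\[
\err_{\bar Q}(h)\le\lambda+\gamma\cdot\opt+O(\gamma^{-3/2})\cdot\dfc(P,Q)+\eps .
\]
The order $\gamma^{-3/2}$ cannot be improved for halfspaces.
\end{theorem}

The constant does not depend on $\F$. Taking $\gamma=1$ recovers the ERM bound up to the constant in front of $\dfc$. The best choice of $\gamma$ gives excess error $\Theta(\dfc+\opt^{3/5}\dfc^{2/5})$. When $\dfc\ll\opt$, this is polynomially smaller than the ERM bound and polynomially larger than what test data allows. Table \ref{tab:rates} shows how the answer depends on the assumptions.

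\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Test data} & \textbf{Class} & \textbf{Shift} & \textbf{Excess over $\lambda$}\\
\midrule
Unlimited & Any & $\dfc(P,Q)\le\delta$ & $\delta$\\
None & $\F=-\F$ & $\dfc(P,Q)\le\delta$ & $\Theta(\delta+\eta^{3/5}\delta^{2/5})$\\
None & $\F=-\F$ & $\dfc(P,Q),\dfc(Q,P)\le\delta$ & $\Theta(\delta+\eta^{1/2}\delta^{1/2})$\\
None & Any & $\dfc(P,Q)\le\delta$ & $\Theta(\delta+\eta)$\\
\bottomrule
\end{tabular}
\caption{Minimax excess error when $\opt\le\eta$, in the worst case over VC classes, for $\eta,\delta\le1/2$ and unlimited training data. The first row is the baseline. The other rows are proved here.}
\label{tab:rates}
\end{table}

The deficiency is not symmetric, but our analysis shows that $\dfc(Q,P)=O(\dfc(P,Q)^{2/3})$ whenever $\F=-\F$ (Theorem \ref{thm:reverse}). Thus, if every labeling transfers well in one direction, then every labeling transfers well in the other.

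\paragraph{Agnostic TDS Learning}
In testable learning with distribution shift (TDS) \cite{KSV24}, the learner may reject the test distribution. In the formulation of \cite{Sta26}, it must accept when $Q=P$, and any hypothesis it accepts must have $\SMAE_Q\le\eps$. One would also like it to accept harmless shifts. We show that learners which train first and test afterwards can accept all shifts of deficiency $c\eps^{5/2}$, and that this is optimal even for literals under the uniform distribution. A learner that fits its hypothesis to the test data can accept all shifts of deficiency $\eps/2$ (Theorem \ref{thm:tds}). Earlier tolerant TDS learners measure shift in total variation \cite{GSSV24,CGK26}. No such gap arises for that distance, since it bounds $\disc_h$ for every $h$.

\section{Preliminaries}

\paragraph{Notation}
The letters $c,C$ denote positive universal constants whose values may change. We assume the usual measurability conditions. The set of finite convex combinations of members of $\F$ is $\conv\F$, and we call its elements \emph{votes}. If $\F=-\F$, then $\conv\F$ is symmetric and contains $0$. We identify a randomized hypothesis with its mean $h:\X\to[-1,1]$, so that
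\begin{equation}\label{eq:corr}
2\,\SMAE_Q(h)=\sup_{f\in\F}\bigl(\E_{\bar P}[yf]-\E_Q[hf]\bigr).
\end{equation}
This is nonnegative whenever $\F$ contains a concept and its negation. We write $\Delta[\phi]=\E_P[\phi]-\E_Q[\phi]$, so that $2\,\disc_h(P,Q)=\sup_f\Delta[hf]$. A \emph{proper agnostic learner under $P$} with accuracy $\eps$ receives samples from any labeled distribution with marginal $P$ and returns, with high probability, a member of $\F$ whose error is within $\eps$ of the best.

\paragraph{Deficiency}
The following is a version of deficiency for binary decision problems \cite{LC64,Tor91}.

\begin{definition}
$\dfc(P,Q)=\sup_{\bar P}\inf_h\SMAE_Q(h)$, where $\bar P$ ranges over labeled distributions with marginal $P$.
\end{definition}

Its dual form follows from a standard minimax argument, for which we claim no novelty; compare \cite{BF15,Bla26}. We include a proof by the boosting iteration of \cite{TTV09,HKRR18}.

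\begin{lemma}\label{lem:dual}
For every class $\F$, we have $\dfc(P,Q)=\frac12\sup_{g\in\conv\F}\Delta[\,|g|\,]$. If $\F$ has VC dimension $d$, then $\poly(d/\eps)$ samples from $\bar P$ and $Q$ and $O(1/\eps^2)$ ERM calls suffice to find, with probability $0.999$, a hypothesis with $\SMAE_Q\le\dfc(P,Q)+\eps$.
\end{lemma}

\begin{proof}
Given a vote $g$, label $P$ by $y=\sign g$. By \eqref{eq:corr}, every $h$ has $2\,\SMAE_Q(h)\ge\E_P|g|-\E_Q[hg]\ge\Delta[|g|]$.

Conversely, fix $\bar P$ and let $h_1=0$. For $t\le T=\lceil\eps^{-2}\rceil$, choose $f_t$ attaining the supremum in \eqref{eq:corr} for $h_t$ within $\eps$, and let $h_{t+1}$ be $h_t+\eps f_t$ clipped to $[-1,1]$. Let $g$ be the average of the $f_t$, and let $h^*=\sign g$. In $L^2(Q)$,
\[
\|h_{t+1}-h^*\|^2\le\|h_t-h^*\|^2-2\eps\,\E_Q[(h^*-h_t)f_t]+\eps^2 .
\]
Summing gives $\frac1T\sum_t\E_Q[h_tf_t]\ge\E_Q|g|-\eps$. By convexity, the average $h$ of $h_1,\dots,h_T$ satisfies
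\[
2\,\SMAE_Q(h)\le\E_{\bar P}[yg]-\E_Q|g|+2\eps\le\Delta[|g|]+2\eps .
\]
Each $f_t$ can be found by ERM on fresh samples from the equal mixture of $\bar P$ and of $Q$ labeled by $-h_t$.
\end{proof}

Taking $g=(f+f')/2$ shows that $\disc_f(P,Q)\le2\,\dfc(P,Q)$ for $f\in\F$. This gives the ERM bound quoted above.

\section{The Cost of Removing the Training Error}

Our predictors apply a link function to a vote. Predictors of this form, trained by Frank--Wolfe steps \cite{FW56}, are standard in boosting, and Blanc \cite{Bla26} used them to obtain optimal error in robust learning. What is new here is the sharp bound on their sensitivity to shift, and the proof that no other predictor does better. Multiaccurate predictors were known to transfer to unseen populations whose density ratios are captured by the auditing class \cite{KKG22}; we assume nothing about density ratios. The value of unlabeled test data has been studied under other notions of relatedness \cite{BU12,HK19}, and Le Cam's deficiency has been proposed as a measure of transfer in \cite{Akd25}. These works do not address the tradeoff in Theorem \ref{thm:informal}.

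The exponent $3/2$ comes from the following estimate, which is proved in Appendix \ref{app:fourier}.

\begin{theorem}\label{thm:fourier}
Let $\F=-\F$. For all $P,Q$, all $g\in\conv\F$ and $f\in\F$, and every integer $j$, the function $u=gf/2$ satisfies
\[
\bigl|\Delta[e^{i\pi ju}]\bigr|\le C\,|j|^{3/2}\,\dfc(P,Q).
\]
\end{theorem}

The deficiency directly controls only convex functions of $u$. Adding a parabola to make the wave convex gives a bound of order $j^2$. To do better, we estimate the vote by polling $j$ of its concepts at random. The polling error is itself a multiple of a vote. It determines the phase of the wave, because the outcome of the poll lies on a lattice. Its typical size is only $j^{-1/2}$, so we need to make the wave convex only on a window of that width. This saves a factor of $\sqrt j$.

\subsection{Domain Adaptation}

Fix a smooth, odd, nondecreasing function $\sigma:\R\to[-1,1]$ with $\sigma(t)=1$ for $t\ge1$. Let $\Phi(t)=\int_0^t\sigma$, so that $0\le|t|-\Phi(t)\le1$. Also fix a smooth function $\zeta$, compactly supported in $(-1,1)$, that equals $1$ on $[-1/2,1/2]$.

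For smooth $\phi$, expand $\zeta\phi=\sum_jc_je^{i\pi jt}$ on $[-1,1]$. Since $|u|\le1/2$, Theorem \ref{thm:fourier} and integration by parts give
\begin{equation}\label{eq:synth}
|\Delta[\phi(u)]|\le C\,\dfc(P,Q)\sum_{j\ne0}|j|^{3/2}|c_j|,
\qquad |c_j|\le|j|^{-k}\|(\zeta\phi)^{(k)}\|_{L^1}\quad(k\ge1).
\end{equation}

\paragraph{Upper Bounds}
We first bound the discrepancy of any smoothly thresholded vote.

\begin{corollary}\label{cor:disc}
Let $\F=-\F$, $g\in\conv\F$ and $s\in(0,1]$. Then $h=\sigma(g/s)$ satisfies $\disc_h(P,Q)\le Cs^{-3/2}\dfc(P,Q)$ for every $Q$.
\end{corollary}

\begin{proof}
Since $\sigma$ is odd, $hf=\phi(u)$ for $u=gf/2$ and $\phi(t)=\sigma(2t/s)$. Taking $k=1$ and $k=3$ in \eqref{eq:synth} gives $|c_j|\le C\min\{|j|^{-1},s^{-2}|j|^{-3}\}$. Splitting the sum at $|j|=1/s$ bounds it by $Cs^{-3/2}$.
\end{proof}

It remains to find a vote for which $\sigma(g/s)$ has multiaccuracy error $O(s\cdot\opt)$.

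\begin{theorem}\label{thm:upper}
Let $\F=-\F$ and $\gamma,\eps\in(0,1]$. There is an algorithm that uses only samples from $\bar P$ and outputs, with probability $0.999$, a hypothesis $h$ such that for every $Q$,
\[
\SMAE_Q(h)\le\gamma\cdot\opt+C\gamma^{-3/2}\dfc(P,Q)+\eps .
\]
It makes $O(1/\eps^2)$ calls to a proper agnostic learner under $P$, each with accuracy $\eps/16$ and failure probability $c\eps^2$, and has polynomial overhead.
\end{theorem}

\begin{proof}
Let $s=\gamma/4$ and $K=\|\sigma'\|_\infty\ge1$. We maintain a vote $g$, initially $0$, and the hypothesis $h=\sigma(g/s)$. Write
\[
\mu=\sup_{f\in\F}\E_{\bar P}[(y-h)f]=2\,\MAE(h).
\]
In each round, relabel fresh examples with random signs of mean $(y-h(\x))/2$. This preserves the marginal, and the learner returns $f\in\F$ with $\E[(y-h)f]\ge\mu-\eps/4$. Estimate $\E[(y-h)(f-g)]$ within $\eps/4$. If the estimate is at most $\eps/2$, output $h$. Otherwise replace $g$ by $g+t(f-g)$, where $t=\eps s/(16K)$.

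Suppose that all calls and estimates succeed. The potential $J(g)=\E[yg-s\Phi(g/s)]$ starts at $0$ and never exceeds $s$. By Taylor's theorem, each update increases it by at least
\[
t\eps/4-2Kt^2/s=\eps^2s/(128K).
\]
There are therefore $O(1/\eps^2)$ rounds, and a union bound gives the success probability.

At termination, $\mu\le\E[(y-h)g]+\eps$. Let $w=y(y-h)\in[0,2]$. Since $w=0$ whenever $yg\ge s$,
\[
\mu\le\E[w\cdot yg]+\eps\le s\,\E[w]+\eps .
\]
On the other hand, every $f\in\F$ satisfies $\mu\ge\E[w\cdot yf]\ge\E[w]-4\,\err_{\bar P}(f)$, so $\E[w]\le\mu+4\,\opt$. Hence $(1-s)\mu\le4s\cdot\opt+\eps$, and $\MAE(h)\le\gamma\cdot\opt+\eps$. The theorem follows from \eqref{eq:source} and Corollary \ref{cor:disc}.
\end{proof}

For VC dimension $d$, using ERM as the learner takes $\widetilde O(d/\eps^4)$ training examples. For halfspaces under the standard Gaussian on $\R^d$, $d\ge2$, a proper agnostic learner running in time $d^{\poly(1/\eps)}$ is given in \cite{DKKTZ21}. Our algorithm then runs in time $d^{\poly(1/\eps)}$ for $\gamma\ge\eps$, with no assumption on the test marginal.

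\paragraph{Lower Bounds}
Let $\Lit_n=\{\pm1,\pm x_1,\dots,\pm x_n\}$ be the class of constants and literals on $\{\pm1\}^n$. Let $D_v$ be the product distribution whose coordinates have mean $v$. The next lemma, proved in Appendix \ref{app:convex}, says that a small mean-zero random bias cannot substantially decrease the expected magnitude of any vote.

\begin{lemma}\label{lem:convex}
Let $g\in\conv\Lit_n$, $\psi(v)=\E_{D_v}|g|$ and $r\in(0,1/2]$. There is $b\in\R$ such that $\psi(v)\ge\psi(0)+bv-4r^{3/2}$ for all $|v|\le r$.
\end{lemma}

For odd $n$, set $p=n^{-1/2}$ and
\[
U=D_0,\qquad V=\tfrac23D_{p}+\tfrac13D_{-2p},\qquad V'=(1-p)U+pV .
\]
The training distribution is $U$ labeled by the majority function. The bias under $V$ has mean zero, so the deficiency is small. It is also skewed, so it changes the mean of majority by a constant.

\begin{proposition}\label{prop:maj}
There is $c_0>0$ such that, for the class $\Lit_n$ and all sufficiently large odd $n$:
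\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\dfc(U,V)\le6p^{3/2}$ and $\dfc(U,V')\le6p^{5/2}$;
\item every $h$ satisfies $\SMAE_U(h)+\SMAE_{V'}(h)\ge c_0p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{lem:convex} with $r=2p$ and average over the bias. Lemma \ref{lem:dual} gives $\dfc(U,V)\le2(2p)^{3/2}\le6p^{3/2}$ and $\dfc(U,V')=p\cdot\dfc(U,V)$.

(b) Both terms are nonnegative, so we may assume $\SMAE_U(h)\le c_0p$. Let $W=p\sum_ix_i$. Averaging \eqref{eq:corr} over $f=x_1,\dots,x_n$ gives
\[
\E_U\bigl[|{\Maj}-h|\,|W|\bigr]=\E_U[({\Maj}-h)W]\le2c_0 .
\]
For large $n$, the central limit theorem gives $\Pr_U[|W|\le\sqrt{c_0}]\le\sqrt{c_0}$. Hence $\E_U|{\Maj}-h|\le4\sqrt{c_0}$ and $\E_U[({\Maj}-h)^2]\le8\sqrt{c_0}$. The density of $D_v$ with respect to $U$ has $L^2(U)$ norm $(1+v^2)^{n/2}$, so that of $V$ has norm at most $e^2$. By Cauchy--Schwarz, $|\E_V[{\Maj}-h]|\le1/40$ if $c_0$ is small enough.

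Under $D_{ap}$, the variable $W$ converges in law to $Z+a$, where $Z$ is standard Gaussian. Therefore
\[
\E_V[\Maj]\longrightarrow\tfrac23\Pr[|Z|\le1]-\tfrac13\Pr[|Z|\le2]>0.13 ,
\]
and $\E_V[h]\ge1/10$ for large $n$. The choices $f=\pm1$ in \eqref{eq:corr} give $|\E_U[h]|\le2c_0p$, and then
\[
\SMAE_{V'}(h)\ge\tfrac12\E_{V'}[h]\ge p/20-c_0p\ge c_0p. \qedhere
\]
\end{proof}

Thus a shift of deficiency $O(p^{5/2})$ forces excess error $\Omega(p)$. In Appendix \ref{app:lower} we combine many copies of this example and embed them into halfspaces.

\begin{theorem}\label{thm:lower}
Let $\eta,\delta\in(0,1/2]$ and $m\ge0$. For some $d=O\bigl((m+1)(1+\eta/\delta)^{4/5}\bigr)$, the class of halfspaces over $\R^d$ has a training distribution $\bar P$ with $\opt\le\eta$ and the following property. For every learner that knows $\bar P$ and receives $m$ unlabeled test points, there is $\bar Q$ with $\dfc(P,Q)\le\delta$ on which its output satisfies
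\[
\E[\err_{\bar Q}(h)]\ge\lambda+c\bigl(\delta+\eta^{3/5}\delta^{2/5}\bigr).
\]
\end{theorem}

Theorem \ref{thm:upper} with $\gamma=\min\{1,(\delta/\eta)^{2/5}\}$ matches this bound. The whole tradeoff is also optimal. Suppose that a learner without test data guarantees error $\lambda+\gamma\cdot\opt+A\cdot\dfc$, up to arbitrarily small slack, for a small $\gamma$. Take $\eta=1/2$ and choose $\delta=\Theta(\gamma^{5/2})$ so that $c\eta^{3/5}\delta^{2/5}=\gamma$. Then $A\delta\ge\gamma/2$, so $A=\Omega(\gamma^{-3/2})$.

\begin{remark}
The hard marginal in Theorem \ref{thm:lower} is not Gaussian, and we do not know the optimal exponent for Gaussian halfspaces. We also do not know whether an improper agnostic learner suffices for the efficiency claim of Theorem \ref{thm:upper}.
\end{remark}

\paragraph{Reversing a Shift}
The same tools determine how asymmetric the deficiency can be.

\begin{theorem}\label{thm:reverse}
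If $\F=-\F$, then $\dfc(Q,P)\le C\,\dfc(P,Q)^{2/3}$ for all $P,Q$. The exponent $2/3$ cannot be increased.
\end{theorem}

\begin{proof}
Let $\delta=\dfc(P,Q)$, $s\in(0,1]$ and $\phi(t)=s\Phi(t/s)$. For a vote $g$ and any $f\in\F$, the function $u=gf/2$ satisfies $0\le|g|/2-\phi(u)\le s$. Taking $k=2$ and $k=3$ in \eqref{eq:synth} gives $|c_j|\le C\min\{|j|^{-2},s^{-1}|j|^{-3}\}$, and so $|\Delta[\phi(u)]|\le C\delta s^{-1/2}$. By Lemma \ref{lem:dual}, $\dfc(Q,P)\le s+C\delta s^{-1/2}$. Take $s=\delta^{2/3}$, or let $s\to0$ if $\delta=0$.

For tightness, let $g=\frac1n\sum_ix_i=pW$. Since $W$ has bounded second moment under $U$ and $V$,
\[
\bigl(\E_V|g|-\E_U|g|\bigr)/p\longrightarrow\tfrac23\E|Z+1|+\tfrac13\E|Z-2|-\E|Z|>0 .
\]
Thus $\dfc(V,U)\ge cp$ for large $n$, while $\dfc(U,V)\le6p^{3/2}$.
\end{proof}

\subsection{Agnostic TDS Learning}

We strengthen the completeness condition of \cite{Sta26} and keep its soundness condition.

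\begin{definition}
An \emph{$\eps$-TDS learner with tolerance $\rho$} receives samples from $\bar P$ and $Q$, and either rejects or accepts and outputs a hypothesis $h$. With probability at least $0.99$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item (soundness) if it accepts, then $\SMAE_Q(h)\le\eps$;
\item (completeness) if $\dfc(P,Q)\le\rho$, then it accepts.
\end{enumerate}
The learner is \emph{two-phase} if it computes $h$ before reading any test point.
\end{definition}

No learner can have tolerance that covers a marginal with $\dfc(P,Q)>\eps$, since for some training labels no hypothesis would be sound.

\begin{theorem}\label{thm:tds}
Let $\F=-\F$ have VC dimension $d$. For every training marginal there is a two-phase $\eps$-TDS learner with tolerance $c\eps^{5/2}$, and a general one with tolerance $\eps/2$. Both use $\poly(d/\eps)$ samples and ERM calls.

Conversely, for every small enough $\eps$ there is $n=O(1/\eps^2)$ such that no two-phase $\eps$-TDS learner for $\Lit_n$ under the uniform distribution has tolerance $C\eps^{5/2}$, whatever its sample size and running time.
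\end{theorem}

\begin{proof}
Obtain $h$ from Theorem \ref{thm:upper} with both parameters equal to $\eps/6$ for the first learner, and from Lemma \ref{lem:dual} with accuracy $\eps/6$ for the second. Within the stated tolerance, $\SMAE_Q(h)\le2\eps/3$. One ERM call on fresh samples, as in Lemma \ref{lem:dual}, estimates $\SMAE_Q(h)$ within $\eps/6$. Accept if the estimate is at most $5\eps/6$.

For the converse, take the largest odd $n$ with $c_0p>2\eps$, so that $p=\Theta(\eps)$. Suppose that a two-phase learner has tolerance $6p^{5/2}$, and train it on majority labels. The law of $h$ is the same for $Q=U$ and $Q=V'$. With probability at least $0.98$, both $\SMAE_U(h)$ and $\SMAE_{V'}(h)$ are therefore at most $\eps$. This contradicts Proposition \ref{prop:maj}.
\end{proof}

\section*{Statement of AI Usage}
The results and text of this manuscript were produced by an AI system.

\appendix

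\section{Proof of Theorem \ref{thm:fourier}}\label{app:fourier}

Let $\delta=\dfc(P,Q)$, so that $\Delta[|g|]\le2\delta$ for every vote $g$. We write $\|\phi\|_{C^k}$ for the largest supremum norm on $[-1,1]$ among $\phi,\phi',\dots,\phi^{(k)}$.

\paragraph{Convex and smooth functions of a vote}
Let $g\in\conv\F$ and $f\in\F$. For $a\in[-1,1]$ we have $|gf-a|=|g-af|$, and $(g-af)/2$ is a vote. Hence $\Delta[|gf-a|]\le4\delta$.

A convex $L$-Lipschitz function $\phi$ on $[-1,1]$ is a constant plus $\int|t-a|\,d\nu(a)$ for a nonnegative measure $\nu$ of mass at most $L$. Indeed, take $\nu=\phi''/2$ in the interior, and add an atom at one endpoint to supply the remaining slope $(\phi'(1)+\phi'(-1))/2$. Therefore
\begin{equation}\label{eq:cvx}
\Delta[\phi(gf)]\le4L\delta\qquad\text{for convex $L$-Lipschitz $\phi$.}
\end{equation}

Concepts satisfy $-f_1f_2=|f_1-f_2|-1$, so $\Delta[-f_1f_2]\le4\delta$. Averaging gives $\Delta[-g^2]\le4\delta$. Any real $\phi\in C^2$ becomes convex after adding $\|\phi''\|_\infty t^2/2$, and $(gf)^2=g^2$. Applying this to $\phi$ and $-\phi$ yields
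\begin{equation}\label{eq:smooth}
|\Delta[\phi(gf)]|\le10\,\|\phi\|_{C^2}\,\delta .
\end{equation}

\paragraph{Polling the vote}
Fix $g$, $f$, $u=gf/2$ and an integer $N\ge1$. For $\phi:\R\to\mathbb C$ and $t\in[-1,1]$, define
\[
T\phi(t)=\E\,\phi\Bigl(N^{-1/2}\sum_{k=1}^N(b_k-t)\Bigr),
\]
where the $b_k$ are independent signs of mean $t$.

The vote $g/2$ is the mean of a finitely supported distribution on $\F$. Draw $f_1,\dots,f_N$ independently from it. For each draw,
\[
N^{-1/2}\sum_k(f_kf-u)=2\sqrt N\,\tilde gf,
\qquad\text{where }\tilde g=\frac12\Bigl(\frac1N\sum_kf_k-\frac g2\Bigr)\in\conv\F .
\]
For each fixed $\x$, the values $f_k(\x)f(\x)$ are independent signs of mean $u(\x)$. Applying \eqref{eq:cvx} to $\tilde g$ and averaging over the draw gives
\begin{equation}\label{eq:poll}
\Delta[T\phi(u)]\le8L\sqrt N\,\delta\qquad\text{for convex $L$-Lipschitz $\phi:\R\to\R$.}
\end{equation}

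\paragraph{The polling error depends smoothly on the vote}
Let $\chi_\xi$ be the result of applying $T$ to $z\mapsto e^{i\xi z}$. We claim that, uniformly in $N$,
\begin{equation}\label{eq:char}
\|1-\chi_\xi\|_{C^3}\le C\xi^2(1+|\xi|)^{10}.
\end{equation}
The normalized sum has mean zero and variance at most one, so $|1-\chi_\xi|\le\xi^2/2$. For the derivatives, let $\tau=\xi/\sqrt N$. Then $\chi_\xi=q^N$, where
\[
q(t)=(\cos\tau+it\sin\tau)e^{-i\tau t},\qquad
q'(t)=\bigl(i(\sin\tau-\tau\cos\tau)+t\tau\sin\tau\bigr)e^{-i\tau t}.
\]
We have $|q|\le1$, and both $|\sin\tau-\tau\cos\tau|$ and $|\tau\sin\tau|$ are at most $\tau^2$. Hence $N|q^{(k)}|\le C\xi^2(1+|\xi|)^2$ for $k=1,2,3$. Each of the first three derivatives of $q^N$ is a sum of boundedly many terms. Each term is a coefficient of size at most $N^\ell$, times a nonnegative power of $q$, times $\ell$ derivatives of $q$, where $1\le\ell\le3$. This proves \eqref{eq:char}.

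Let $R\ge1$ be a constant to be chosen, and let $\kappa(z)=e^{-z^2/(2R^2)}$. Define $B$ by $B''=\sqrt\kappa$ and $B(0)=B'(0)=0$. Then $|B'|\le CR$, and
\[
\kappa(z)=\E_{\xi\sim\mathcal N(0,1/R^2)}[e^{i\xi z}],\qquad
B(z)=\E_{\xi\sim\mathcal N(0,1/(2R^2))}\Bigl[\frac{1-\cos\xi z}{\xi^2}\Bigr].
\]
Integrating \eqref{eq:char} gives, with $C$ independent of $N$ and $R$,
\begin{equation}\label{eq:window}
\|1-T\kappa\|_{C^3}\le C/R^2,\qquad\|TB\|_{C^3}\le C .
\end{equation}

\paragraph{Reading the phase from the lattice}
For $\theta\in\R$, let $A(z)=\kappa(z)\cos(\pi\sqrt Nz-\theta)$. Since $\kappa$, $|\kappa'|$ and $|\kappa''|$ are at most $C\sqrt\kappa$, we have $|A'|\le C\sqrt N$ and $|A''|\le C_1NB''$ for a universal $C_1$. Thus $A+C_1NB$ is convex and $CRN$-Lipschitz. Apply \eqref{eq:poll} to this function, and apply \eqref{eq:smooth} to $TB$ and the vote $g/2$. This gives
\[
\Delta[TA(u)]\le CRN^{3/2}\delta+C_1N\,|\Delta[TB(u)]|\le CRN^{3/2}\delta .
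\]
A sum of $N$ signs has the parity of $N$. Consequently,
\[
TA(t)=(-1)^N\cos(\pi Nt+\theta)\,T\kappa(t).
\]
Since $\theta$ is arbitrary, we conclude that
\begin{equation}\label{eq:wave}
\bigl|\Delta[T\kappa(u)\,e^{i\pi Nu}]\bigr|\le CRN^{3/2}\delta .
\end{equation}

\paragraph{Removing the window}
Let $m_j=\Delta[e^{i\pi ju}]$ and $M=\sup_{j\in\mathbb Z}|m_j|/(1+|j|)^{3/2}$. Note that $M\le2$. Expand $\zeta\cdot(1-T\kappa)=\sum_\ell c_\ell e^{i\pi\ell t}$ on $[-1,1]$. By \eqref{eq:window}, $|c_\ell|\le CR^{-2}(1+|\ell|)^{-3}$. We can therefore fix a universal $R$ such that $\sum_\ell|c_\ell|(1+|\ell|)^{3/2}\le1/2$ for every $N$.

Since $|u|\le1/2$,
\[
e^{i\pi Nu}=T\kappa(u)\,e^{i\pi Nu}+\sum_\ell c_\ell\, e^{i\pi(N+\ell)u}.
\]
Using \eqref{eq:wave} and $1+|N+\ell|\le(1+N)(1+|\ell|)$, we obtain
\[
|m_N|\le CN^{3/2}\delta+\tfrac12M(1+N)^{3/2}.
\]
This holds for all $N\ge1$, while $m_0=0$ and $|m_{-N}|=|m_N|$. Hence $M\le C\delta+M/2$, so $M\le2C\delta$. \qed

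\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

Write $g=a_0+\sum_{i\ge1}a_ix_i$ with $\sum_{i\ge0}|a_i|\le1$. Let $I=\{i\in[n]:|a_i|>r\}$ and $S=[n]\setminus I$. Then $N:=|I|\le1/r$ and $\sum_{i\in S}a_i^2\le r$.

\paragraph{Small coefficients}
Let $A=\sum_{i\in S}a_i$, and let $Z_v$ be distributed as $\sum_{i\in S}a_i(x_i-v)$ under $D_v$. Define
\[
G(v,w)=\E\Bigl|a_0+\sum_{i\in I}a_ix_i+wA+Z_0\Bigr|,
\]
where the $x_i$ for $i\in I$ are independent signs of mean $v$, independent of $Z_0$. Note that $G(0,0)=\psi(0)$.

Among mean-zero random variables in a given interval, the one supported on the endpoints maximizes the expectation of every convex function. For $|v|\le r$, the interval $[-1-v,1-v]$ contains $\pm(1-r)$. Replacing one coordinate at a time therefore gives, for every $z\in\R$,
\[
\E|z+Z_v|\ge\E|z+(1-r)Z_0|\ge\E|z+Z_0|-r^{3/2},
\]
where we used $\E|Z_0|\le\sqrt r$. It follows that $\psi(v)\ge G(v,v)-r^{3/2}$.

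\paragraph{Large coefficients}
For $H:\{\pm1\}^I\to\R$ and $|v|\le1/2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:score}
\Bigl|\frac{d}{dv}\E_{D_v}[H]\Bigr|
=\Bigl|\E_{D_v}\Bigl[H\sum_{i\in I}\frac{x_i-v}{1-v^2}\Bigr]\Bigr|
\le2\sqrt N\,\|H\|_\infty .
\end{equation}
For fixed $|w|\le r$, the difference $G(v,w)-G(v,0)$ has the form $\E_{D_v}[H]$ with $\|H\|_\infty\le r$. Hence, for $|v|\le r$,
\[
G(v,v)\ge G(v,0)+G(0,v)-G(0,0)-2r^2\sqrt N .
\]
Next, $G(v,0)=\E_{D_v}[H]$ for a function $H$ that changes by at most $2|a_i|$ when $x_i$ is flipped. By the product rule, $\partial_vG(v,0)=\sum_{i\in I}\E_{D_v}[H_i]$, where $H_i=(H|_{x_i=1}-H|_{x_i=-1})/2$ is bounded by $|a_i|$. By \eqref{eq:score}, $|\partial_v^2G(v,0)|\le2\sqrt N$. Thus, for some $b_1$ and all $|v|\le r$,
\[
G(v,0)\ge G(0,0)+b_1v-r^2\sqrt N .
\]
Finally, $G(0,\cdot)$ is convex, so $G(0,v)\ge G(0,0)+b_2v$ for some $b_2$. Combining these inequalities with $\sqrt N\le r^{-1/2}$ proves the lemma with $b=b_1+b_2$. \qed

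\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Suppose first that $\delta>\eta$. Let $\bar P$ be the point $0\in\R$ with label $1$, and let $Q$ put mass $1-2\delta$ on $0$ and mass $2\delta$ on $1$. Then $\opt=0$, and $\dfc(P,Q)\le\delta$ by Lemma \ref{lem:dual}. Keep the label of $0$. Either label for the point $1$ gives $\lambda=0$, and one of them forces expected error at least $\delta$. This suffices, since $\eta^{3/5}\delta^{2/5}\le\delta$.

Now let $\delta\le\eta$. Take the least odd $n$ that is large enough for Proposition \ref{prop:maj} and satisfies $6\eta p^{5/2}\le\delta/2$. Then $p=\Theta((\delta/\eta)^{2/5})$.

\paragraph{Hiding the shift from the test sample}
Let $M=\lceil2(m+1)/c_0\rceil$. The domain consists of $M+1$ copies of $\{\pm1\}^n$, which we call blocks $0,\dots,M$. The class consists of all functions whose restriction to each block lies in $\Lit_n$. In training, every block has the uniform marginal. Block $0$ has mass $1-\eta$ and label $1$. Every other block has mass $\eta/M$ and is labeled by majority. The constant $1$ shows that $\opt\le\eta$.

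For $\omega\in\{0,1\}^M$, obtain $Q_\omega$ from $P$ by replacing $U$ with $V'$ on each block $j\ge1$ with $\omega_j=1$. Concepts are chosen independently on different blocks, so both $\SMAE$ and $\dfc$ are weighted sums of their nonnegative values on the blocks. In particular, $\dfc(P,Q_\omega)\le\delta/2$.

Let $h_\omega$ be the mean of the learner's output when the test marginal is $Q_\omega$. Let $e_j(\omega)$ be its shift multiaccuracy error on block $j$. Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. The laws of the two test samples are within total variation distance $mp/M$, so $\|h_\omega-h_{\omega'}\|_\infty\le2mp/M\le c_0p$. By \eqref{eq:corr} and Proposition \ref{prop:maj}(b),
\[
e_j(\omega)+e_j(\omega')\ge c_0p/2 .
\]
Averaging over $j$ and $\omega$ gives an $\omega$ with $\SMAE_{Q_\omega}(h_\omega)\ge c_0\eta p/4$. Label $Q_\omega$ by a concept $f$ attaining this supremum. The learner's expected error is then at least
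\begin{equation}\label{eq:final}
\err_{\bar P}(f)+c_0\eta p/4\ge\lambda+c\,\eta^{3/5}\delta^{2/5}.
\end{equation}

\paragraph{Embedding into halfspaces}
Let $d=(M+1)(n+1)$, and split the coordinates of $\R^d$ into $M+1$ groups. Map a point $\x$ of block $j$ to the random vector that equals
\[
(1,\;x_1\Lambda^{\xi_1},\dots,\;x_n\Lambda^{\xi_n})
\]
in group $j$ and vanishes elsewhere. Here $\Lambda$ is large, and the $\xi_i$ are uniform on $[0,1]$, independent of each other and of everything else.

Every concept of the block class is realized by a halfspace. Hence $\opt\le\eta$ and $\lambda\le\err_{\bar P}(f)$ still hold. A learner for the embedded problem gives a learner for the block problem with the same error, by drawing $\xi$ for each sample and each prediction. Thus \eqref{eq:final} still holds, and it remains to bound the deficiency for halfspaces.

On group $j$, a halfspace has the form $\sign(w_0+\sum_iw_ix_i\Lambda^{\xi_i})$. The magnitudes of two given nonzero terms are within a factor $n+1$ of each other with probability at most $2\ln(n+1)/\ln\Lambda$. Except with probability $\alpha=(n+1)^2\ln(n+1)/\ln\Lambda$ over $\xi$, either all terms vanish or one exceeds the sum of the others in magnitude. In both cases the halfspace, as a function of $\x$, belongs to $\Lit_n$.

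Consequently, for every vote $g$ of halfspaces there are votes $g_{j,\xi}\in\conv\Lit_n$ with $\E_\xi\max_{\x}|g-g_{j,\xi}|\le2\alpha$ on each block. The law of $(j,\xi)$ is the same in training and test. Conditioning on it and applying Lemma \ref{lem:dual} shows that the deficiency for halfspaces is at most $\delta/2+2\alpha$. Choose $\Lambda$ so that $\alpha\le\delta/4$. \qed

\section{The Remaining Rows of Table \ref{tab:rates}}

In both cases below, the lower bound $\Omega(\delta)$ comes from the two-point example of Appendix \ref{app:lower}.

\paragraph{Deficiency bounded in both directions}
If $\dfc(Q,P)\le\delta$ as well, then $|\Delta[|gf-a|]|\le4\delta$ for $a\in[-1,1]$. For $s\le1$, the function $\phi(t)=\sigma(t/s)$ on $[-1,1]$ is a constant plus $\frac12\int|t-a|\phi''(a)\,da$, and $\|\phi''\|_{L^1}=O(1/s)$. The hypothesis of Theorem \ref{thm:upper} therefore has excess error at most $\gamma\eta+C\delta/\gamma+\eps$. Take $\gamma=\min\{1,\sqrt{\delta/\eta}\}$.

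For the lower bound, the function $\psi$ of Lemma \ref{lem:convex} satisfies $|\psi'|\le\sum_i|a_i|\le1$. Hence the deficiency between $U$ and $V'$ is at most $p^2$ in both directions. For $\delta\le\eta$, run Appendix \ref{app:lower} with $p=\Theta(\sqrt{\delta/\eta})$. Its embedding argument applies to both directions, and the excess error is $\Omega(\eta p)=\Omega(\sqrt{\eta\delta})$.

\paragraph{Classes not closed under negation}
ERM gives excess error $\eta+2\delta+\eps$. For the lower bound, replace $\Lit_n$ by $\{\pm1,x_1,\dots,x_n\}$. These are the only concepts used in the proof of Proposition \ref{prop:maj}(b). A vote now has $a_i\ge0$ for all $i\ge1$. The second derivative $\psi''$ is a sum of expected mixed second differences of $|g|$, and each is nonnegative because $|\cdot|$ is convex. Hence $\psi$ is convex and $\dfc(U,V')=0$. The block construction with a fixed large $n$ then gives excess error $\Omega(\eta)$ at deficiency zero.

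\end{document}
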